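# How Far Thermal Operations Can Be from Markovian: The Sharp Constant $1-1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-degenerate qubit, Markovian thermal operations exhaust all thermal operations as the temperature tends to zero. Vom Ende, Malvetti, Dirr and Schulte-Herbrüggen proved this and asked about higher dimensions. We show that it fails for every Hamiltonian on $n\ge3$ levels, and we determine by how much when $n$ is large.

In half the diamond norm, each thermal operation $\Phi$ lies within $1-1/e$ of the Markovian thermal operation $e^{\Phi-\mathrm{id}}$. We prove that this constant is optimal up to $O(n^{-c})$, with an absolute $c>0$, in two regimes: for every Hamiltonian at sufficiently low temperature, and at every temperature if the Bohr spectrum is non-degenerate. For arbitrary Hamiltonian and temperature the gap is at least $1/2-O(n^{-c})$. The same method shows that the largest distance of an $n$-level quantum channel from all time-dependent Markovian channels is $1-1/e-O(n^{-c})$.

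## 1. Introduction

Thermal operations describe what can be done to a quantum system by energy-conserving interaction with a heat bath. Their Markovian counterparts describe what remains possible when the bath keeps no memory [8, 9]. Vom Ende, Malvetti, Dirr and Schulte-Herbrüggen [1] defined the latter as the Lie semigroup $\mathsf{MTO}(H_0,T)$ inside the closure $\overline{\mathsf{TO}}(H_0,T)$ of the thermal operations. For a non-degenerate qubit they found that the Hausdorff distance between these sets vanishes as $T\to0^+$. They left the case of three or more levels open [1, Secs. 3.2 and 6]. Here we ask how large this distance can be.

Two known constructions indicate what is at stake.

1. For any quantum map $\Phi$, the Markovian map $e^{\Phi-\mathrm{id}}$ applies $\Phi$ a Poisson-distributed number of times [2, Lem. 1]. With probability $1/e$ it applies $\Phi$ exactly once.
2. If an extra qubit records that $\Phi$ has been applied, a Markovian evolution can stop after the first application. It then reproduces $\Phi$ to arbitrary precision.

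Without the extra qubit one might still hope to beat $1/e$, using time-dependent rates, coherent controls, or non-unital noise that frees part of the state space as a memory. We show that for suitable mixtures of random unitaries none of this helps in the limit of large dimension.

Wolf and Cirac [2] showed that non-Markovian quantum maps exist in every dimension $n\geq2$. Criteria and measures for Markovianity and divisibility were developed in [3, 4, 5], and recent work estimates how often random maps are non-Markovian [6, 7]. For dephasing maps, the restriction to infinitely divisible matrices goes back to Horn [13]. The memory needed to simulate stochastic matrices is studied in [14]. On the thermodynamic side, low-temperature limits are treated in [11, 12] and Markovian generators in [1, 10]. Our lower bounds do not depend on the form of these generators. We know of no earlier determination of the worst-case distance from Markovian dynamics in large dimension, with or without thermal constraints.

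**Structure and Main Results.** Sec. 2 fixes the setting and records the upper bound $1-1/e$.

Sec. 3 develops a way of counting the jumps of an arbitrary Markovian evolution from the spectra of its Choi operators. As a worked example, an explicit dephasing map has distance at least $1/2-O(n^{-c})$ from all Markovian maps (Thm. 1). The central estimate is Prop. 2. It yields the sharp constant for general quantum maps, together with a bound for evolutions that use auxiliary levels (Thm. 2).

Sec. 4 turns to thermal operations. The qubit result of [1] fails for every $n\ge3$ (Prop. 3). The gap is $1-1/e-O(n^{-c})$ for every Hamiltonian at low temperature, even against all Markovian Gibbs-preserving maps (Thm. 3). For non-degenerate Bohr spectrum the same value holds at every temperature, and a single state conversion witnesses it (Thm. 4).

Throughout, $c>0$ and the constants implied by $O(\cdot)$ are absolute. The exponent $c$ obtained here is very small, so the quantitative bounds are informative only for large $n$.

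## 2. Markovian Approximation of Quantum Maps

Write $\mathsf{CPTP}(n)$ for the quantum maps (channels) on $n\times n$ matrices, and $\operatorname{Ad}_K:=K(\cdot)K^\dagger$. Given a Hamiltonian $H_0$ and $T\in(0,\infty]$, a *thermal operation* is a map
$$\rho\mapsto\operatorname{tr}_B\big(U(\rho\otimes\rho_B)U^\dagger\big).$$
Here $\rho_B$ is the Gibbs state of a finite-dimensional bath Hamiltonian $H_B$, and the unitary $U$ commutes with $H_0\otimes\mathbb 1+\mathbb 1\otimes H_B$. The set $\mathsf{Gibbs}$ consists of the quantum maps fixing $e^{-H_0/T}$. The set $\mathsf{EnTO}$ consists of those which also commute with $\operatorname{ad}_{H_0}$. Then
$$\overline{\mathsf{TO}}\subseteq\mathsf{EnTO}\subseteq\mathsf{Gibbs}\subseteq\mathsf{CPTP}$$
are compact convex semigroups with identity [1, Sec. 3.1].

For each such semigroup $S$, its Lie wedge is $\mathsf L(S):=\{L: e^{tL}\in S\text{ for all }t\ge0\}$. Its Markovian counterpart is the closure of the set of finite products of maps $e^L$ with $L\in\mathsf L(S)$. This defines
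$$\mathsf{MTO}\subseteq\mathsf{MEnTO}\subseteq\mathsf{MGibbs}\subseteq\mathsf{MCPTP}.$$

Each finite product is the endpoint $\Lambda(1,0)$ of an *evolution* in $S$. By this we mean a jointly continuous family $\Lambda(t,s)\in S$, $0\le s\le t\le1$, with $\Lambda(s,s)=\mathrm{id}$ and $\Lambda(t,s)\Lambda(s,r)=\Lambda(t,r)$. Lower bounds on distances pass to the closure, so it suffices to prove them for endpoints of evolutions.

We use $\operatorname{dist}(\Phi,\Lambda):=\frac12\|\Phi-\Lambda\|_\diamond$. This is at least the difference between the probabilities with which $\Phi$ and $\Lambda$ pass any test consisting of an input state on system and reference, followed by a projective measurement. The Hausdorff distance in question is
$$\operatorname{gap}(H_0,T):=\max_{\Phi\in\overline{\mathsf{TO}}(H_0,T)}\operatorname{dist}\big(\Phi,\mathsf{MTO}(H_0,T)\big).$$

**Proposition 1.** *Let $S$ be one of the four semigroups and $\Phi\in S$. Then $\Phi-\mathrm{id}\in\mathsf L(S)$ and $\operatorname{dist}(\Phi,e^{\Phi-\mathrm{id}})\le1-1/e$.*

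*Proof.* The map $e^{t(\Phi-\mathrm{id})}=e^{-t}\sum_jt^j\Phi^j/j!$ is a mixture of elements of $S$. For $t=1$ it contains $\Phi$ with weight $1/e$. ∎

The approximation is that of [2, Lem. 1], and the inclusion $S-\mathrm{id}\subseteq\mathsf L(S)$ appears in the proof of [1, Cor. 1].

All our examples will be uniform mixtures $\frac1k\sum_{i=1}^k\operatorname{Ad}_{U_i}$. If the $U_i$ commute with $H_0$, such a mixture is a thermal operation at *every* temperature: take a $k$-level bath with $H_B=0$ and $U=\sum_iU_i\otimes|i\rangle\langle i|$.

## 3. Choi Spectra, Scrambling Unitaries, and Markovian Dynamics

To treat energy eigenspaces and auxiliary levels together, we work with block-diagonal matrices. On a first reading one may take a single block and $N=d$, so that $P=\mathbb 1$ and $\nu=1$ below.

**Operations and Their Choi Spectra.** Fix a finite set $\Omega$ and integers $d\le N\le2d$, and put $\nu:=N/d$. Let $\mathcal A$ be the algebra of block-diagonal matrices $X=(X_x)_{x\in\Omega}$ with blocks of size $N$. Let $P\in\mathcal A$ project onto the first $d$ coordinates of each block, and put $\iota:=\operatorname{Ad}_P$. With $\mathbb E_x$ the uniform average over $\Omega$, define
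$$\tau_x(X):=\tfrac1d\operatorname{tr}X_x,\qquad\tau:=\mathbb E_x\tau_x,\qquad\langle X,Y\rangle:=\tau(X^\dagger Y).$$
Thus $\mathcal A$ is a Hilbert space, with $\tau_x(P)=1$ and $\tau_x(\mathbb 1)=\nu\le2$.

An *operation* is a map $A=\sum_a\operatorname{Ad}_{K_a}$ with $K_a\in\mathcal A$ and $\sum_aK_a^\dagger K_a\le\mathbb 1$. Its Choi operator is the positive operator
$$J(A):=\sum_a|K_a\rangle\langle K_a|$$
on the Hilbert space $\mathcal A$. It depends only on $A$, and its rank is the Kraus rank of $A$. Define $J_x(A)$ in the same way from the blocks $K_{a,x}$ and $\tau_x$. We write
$$|A|:=\operatorname{tr}J(A),\quad|A|_x:=\operatorname{tr}J_x(A),\quad\lambda(A):=\|J(A)\|,\quad\lambda_x(A):=\|J_x(A)\|.$$
Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ will denote the unnormalised Hilbert–Schmidt norm. Clearly $|A|=\mathbb E_x|A|_x$, $\ |AB|_x\le|B|_x\le\nu$, and $\|J(A)\|_2^2\le2\lambda(A)$.

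An eigenvector $W$ of $J(A)$, scaled so that $\langle W,W\rangle$ equals its eigenvalue, belongs to a Kraus representation of $A$. In particular $\|W\|\le1$.

**Lemma 1.** *For all operations $A,B$,*
$$\lambda(AB)\le\lambda(A),\qquad\lambda(AB)^2\le2\lambda(B),\qquad\lambda_x(\iota A)\le1.$$

*Proof.* Let $K_a$ and $L_b$ be Kraus operators of $A$ and $B$. For any $W\in\mathcal A$,
$$\langle W,J(AB)W\rangle=\sum_b\langle WL_b^\dagger,J(A)WL_b^\dagger\rangle=\sum_a\langle K_a^\dagger W,J(B)K_a^\dagger W\rangle.$$
The first sum is at most $\lambda(A)\langle W,W\rangle$, which proves the first claim. If $W$ is a top eigenvector of $J(AB)$, scaled as above, the second sum gives
$$\lambda(AB)^2\le\lambda(B)\sum_a\tau(K_aK_a^\dagger WW^\dagger)\le2\lambda(B).$$
Finally, a scaled top eigenvector of $J_x(\iota A)$ is a contraction of rank at most $d$, so $\lambda_x(\iota A)\le1$. ∎

Given a threshold $\eta\in(0,\frac14]$, we split each operation as $A=A^\sharp+A^\flat$, where
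$$J(A^\flat):=\min\{J(A),\eta\}$$
in the sense of functional calculus. Both parts are operations and depend continuously on $A$. Moreover,
$$\lambda(A^\flat)\le\eta,\qquad\operatorname{rank}J(A^\sharp)\le2/\eta.$$
We think of $A^\flat$ as the branch in which a *jump* has occurred. This notion needs no unravelling of a master equation.

**Scrambling Unitaries.** Let $U_1,\dots,U_k$ be unitaries of the algebra $P\mathcal AP$, and let $\kappa\ge1$. We call them *$\kappa$-scrambling* if, for all $X,Y\in P\mathcal AP$,
$$\sum_{i,j=1}^k\Big|\tau(U_i^\dagger XU_jY)-\delta_{ij}\,\mathbb E_x[\tau_x(X)\tau_x(Y)]\Big|^2\le\kappa^2\,\mathbb E_x\big[\tau_x(X^\dagger X)\,\tau_x(Y^\dagger Y)\big].\tag{1}$$
This is a variant of the quantum expander property of random unitaries [15, 16].

**Lemma 2.** *A $\kappa$-scrambling family of $k$ unitaries exists in each of the following cases.*

(a) *$|\Omega|=1$ and $k^3\le d$, with $\kappa=O(\log^2(2d))$.*

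(b) *$|\Omega|\ge k^4$, with $\kappa=2d$.*

The proof is given in App. A. For a given family put
$$\Phi_U:=\frac1k\sum_i\operatorname{Ad}_{U_i},\qquad F:=\sum_i|U_i\rangle\langle U_i|=kJ(\Phi_U),$$
and define the *score* of an operation by
$$s(A):=\operatorname{tr}\big(FJ(A)\big)=\sum_{i,a}|\tau(U_i^\dagger K_a)|^2.$$
The score is additive and satisfies $s(A)=s(\iota A\iota)$. The next lemma bounds the score of a product that contains a jump.

**Lemma 3.** *Let the $U_i$ be $\kappa$-scrambling, and let $A,B,C$ be operations with $\lambda(C)\le\eta$.*

(i) *One has $s(AC)\le\lambda(A)\,|C|+2\kappa\sqrt\eta$.*

(ii) *If $A=\iota A$, $B=B\iota$ and $\sqrt{2\eta}\le\theta\le1$, then*
$$\sqrt{s(ACB)}\le\mathbb E_x\sqrt{\lambda_x(A)\,|C|_x\,|B|_x}+\sqrt{6\theta}+\sqrt{7\kappa\eta^{1/4}/\theta}.$$

*Part (i) needs (1) only for $Y=P$. If $A=\iota$, part (ii) needs (1) only for $X=P$.*

The proof is given in App. B. The point of (ii) is that $|C|_x$ is evaluated on the identity matrix. Whatever state $B$ prepares, it cannot improve the score by making the jump more likely.

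### 3.1 Worked Example: An Explicit Dephasing Map

Cutting the evolution once already gives a constant gap. Choose integers $0\le r_1<\dots<r_k<n/2$ with pairwise distinct differences. By [18] this is possible with $k$ of order $\sqrt n$. In any orthonormal basis, put
$$U_i:=\operatorname{diag}\big(e^{2\pi\mathrm i\,r_ix/n}\big)_{x=1}^n.$$

**Theorem 1.** *For these unitaries, $\operatorname{dist}(\Phi_U,\mathsf{MCPTP}(n))\ge\frac12-O(n^{-c})$.*

*Proof.* Take $|\Omega|=1$, $d=N=n$ and $\eta:=k^{-1/3}$, with $n$ large. The $U_i$ are orthonormal, and so are the $U_i^\dagger U_j$ with $i\ne j$. By Bessel's inequality, (1) holds with $\kappa=1$ whenever $X=\mathbb 1$ or $Y=\mathbb 1$.

Given an evolution, choose $t$ with $|\Lambda(t,0)^\flat|=\frac12$. If there is no such time, take $t=1$; then $|\Lambda(1,0)^\flat|<\frac12$ by continuity. Put $A:=\Lambda(1,t)$, $B:=\Lambda(t,0)$, $\alpha:=|A^\flat|$ and $\beta:=|B^\flat|$. Then
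$$\Lambda(1,0)=AB^\flat+A^\flat B^\sharp+A^\sharp B^\sharp.$$

Let $\Pi$ project onto those vectors in $\operatorname{span}\{U_i\}$ which are orthogonal to the range of $J(A^\sharp B^\sharp)$. Then $\Pi\le F$ and $\operatorname{tr}(\Pi J(\Phi_U))\ge1-4\eta^{-2}/k$.

Apply Lem. 3(i) to $AB^\flat$, using $\lambda(A)\le1-\alpha+\eta$. Apply Lem. 3(ii) with $\theta=\eta^{1/8}$ to $\mathrm{id}\cdot A^\flat\cdot B^\sharp$. This gives
$$\operatorname{tr}\big(\Pi J(\Lambda(1,0))\big)\le(1-\alpha)\beta+\alpha(1-\beta)+O(\eta^{1/16}).$$
Either $\beta=\frac12$, or else $\alpha=\eta$ and $\beta<\frac12$. In both cases the right side is at most $\frac12+O(\eta^{1/16})$. Since $J$ is the output state for a maximally entangled input, $\Pi$ defines a test, and the claim follows. ∎

### 3.2 The Sharp Constant

To pass from $1/2$ to $1/e$ we cut the evolution many times. The constant will come from the following elementary inequality.

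**Lemma 4.** *Let $f_1,\dots,f_m\ge0$ be such that $y_l:=1-\sum_{i\le l}f_i\ge0$. Let $a_1,\dots,a_m\in[0,1]$ satisfy*
$$y_l-y_m\le y_l(\nu-a_l)\qquad(1\le l\le m).$$
*Then, for every $\varepsilon>0$,*
$$\sum_{l:\,f_l\le\varepsilon}a_lf_l\le p_\nu+\varepsilon,\qquad\text{where }p_\nu:=1-(2-\nu)(1-1/e).$$

*Proof.* Put $w:=y_m$ and $\mu:=2-\nu$. Define $\psi(y):=\min\{1,\,1-\mu+w/y\}$ for $y>0$, and $\psi(0):=1$. This function is non-increasing with values in $[0,1]$, and the hypothesis says that $a_l\le\psi(y_l)$. If $f_l\le\varepsilon$, then
$$a_lf_l\le\int_{y_l}^{y_{l-1}}\psi(y)\,dy+\varepsilon\big(\psi(y_l)-\psi(y_{l-1})\big).$$
The right side is non-negative for every $l$, so the sum in question is at most $\int_w^1\psi+\varepsilon$. For $w\ge\mu$ this integral is $1-w\le1-\mu$. For $w<\mu$ it is $1-\mu+w\ln(\mu/w)\le1-\mu+\mu/e$. ∎

**Proposition 2.** *Let $0<\varepsilon\le\frac12$, and let $U_1,\dots,U_k$ be $\kappa$-scrambling with $k\ge(\kappa/\varepsilon)^{310}$. Let $\Lambda(t,s)$, $0\le s\le t\le1$, be a continuous family of operations with $\Lambda(s,s)=\mathrm{id}$.*

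*Then there are times $0=t_0<\dots<t_m=1$ with $m\le2\varepsilon^{-3}$, and an orthogonal projector $\Pi\le2F$ on $\mathcal A$, such that the operations $\Lambda_l:=\Lambda(t_l,t_{l-1})$ satisfy*
$$\operatorname{tr}\big(\Pi J(\Phi_U)\big)\ge1-3\varepsilon,\qquad\operatorname{tr}\big(\Pi J(\Lambda_m\cdots\Lambda_1\iota)\big)\le p_\nu+O(\varepsilon).$$

No composition law is assumed for the family. This freedom is needed in Sec. 4.

*Proof.* Fix $\eta:=(\varepsilon/\kappa)^{100}$. We use the abbreviations
$$M_{l,j}:=\Lambda_l^\sharp\cdots\Lambda_{j+1}^\sharp,\qquad M_{j,j}:=\mathrm{id},\qquad B_l:=M_{l,0}\,\iota.$$
For every operation $B$ and every block $x$,
$$|\Lambda_l^\sharp B|_x+|\Lambda_l^\flat B|_x\le|B|_x.\tag{2}$$

*Step 1: Choice of the times.* Suppose $t_{l-1}<1$ has been chosen. The function $t\mapsto|\Lambda(t,t_{l-1})^\flat B_{l-1}|$ is continuous and is at most $\eta<\varepsilon^3$ at $t=t_{l-1}$. Let $t_l$ be the first time at which it equals $\varepsilon^3$, or $t_l:=1$ if there is none.

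By (2), each step except possibly the last lowers $|B_l|$ by at least $\varepsilon^3$. Since $|B_0|=1$, the procedure stops after $m\le2\varepsilon^{-3}$ steps, and
$$|\Lambda_l^\flat B_{l-1}|\le\varepsilon^3\qquad(1\le l\le m).\tag{3}$$
Now insert $\Lambda_l=\Lambda_l^\sharp+\Lambda_l^\flat$ into $\Lambda_m\cdots\Lambda_1\iota$, and sort the terms by their number of jumps.

*Step 2: Two or more jumps.* Group these terms by the positions $l<l'$ of the first two jumps. Each group has the form $AC$ with
$$C=\Lambda_l^\flat B_{l-1},\qquad A=\Lambda_m\cdots\Lambda_{l'+1}\,\Lambda_{l'}^\flat\,M_{l'-1,l}.$$
Lem. 1 gives $\lambda(C)\le\eta$ and $\lambda(A)\le\sqrt{2\eta}$. By Lem. 3(i), the total score of all groups is $O(m^2\kappa\sqrt\eta)=O(\varepsilon)$.

*Step 3: No jump, and the choice of $\Pi$.* The term without jumps is $B_m$. Its Kraus rank may be too large to remove directly, so we split it once more. Put
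$$G_0:=\iota,\qquad G_l:=(\Lambda_l^\sharp G_{l-1})^\sharp,\qquad D_l:=(\Lambda_l^\sharp G_{l-1})^\flat.$$
Then $B_m=G_m+\sum_lM_{m,l}D_l$, that is,
$$B_m=R+\sum_l(M_{m,l})^\flat D_l,\qquad R:=G_m+\sum_l(M_{m,l})^\sharp D_l.$$
By Lem. 3(i), the terms $(M_{m,l})^\flat D_l$ have total score $O(m\kappa\sqrt\eta)=O(\varepsilon)$. Kraus rank is submultiplicative, so $D_l$ has Kraus rank at most $(2/\eta)^2$. Hence
$$\operatorname{rank}J(R)\le2m(2/\eta)^3\le32(\kappa/\varepsilon)^{303}\le\varepsilon k.$$

Taking $X=Y=P$ in (1) shows that the Gram matrix of the $U_i$ is within $\kappa$ of the identity in $\|\cdot\|_2$. So at most $\kappa^2/\varepsilon^2\le\varepsilon k$ of its eigenvalues lie below $1-\varepsilon$. Its non-zero eigenvalues are those of $F$.

Let $\Pi$ project onto those vectors in the spectral subspace of $F$ for $[1-\varepsilon,\infty)$ which are orthogonal to the range of $J(R)$. Then
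$$\Pi\le\frac F{1-\varepsilon},\qquad\Pi J(R)=0,\qquad\operatorname{tr}\big(\Pi J(\Phi_U)\big)\ge(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon.$$

It remains to show that the terms with exactly one jump have total score at most $p_\nu+O(\varepsilon)$. With $A_l:=\iota M_{m,l}$, their scores are
$$u_l:=s(A_l\Lambda_l^\flat B_{l-1}).$$

*Step 4: Exactly one jump.* For each $0\le j<l$ there is a factorisation $\Lambda_l^\flat B_{l-1}=C_{l,j}B_j$, where
$$C_{l,0}:=\Lambda_l^\flat B_{l-1},\qquad C_{l,j}:=\Lambda_l^\flat M_{l-1,j}\quad(j\ge1).$$
All of these satisfy $\lambda(C_{l,j})\le\eta$. Define functions on $\Omega$ by
$$a_l(x):=\lambda_x(A_l)\in[0,1],\qquad f_l(x):=\min_{0\le j<l}|C_{l,j}|_x\,|B_j|_x.$$

For fixed $l$, partition $\Omega$ according to a minimising index $j$. Let $Q_j\in\mathcal A$ be the corresponding central projectors, so that $\sum_jQ_j=\mathbb 1$. The square root of the score is a seminorm of the family of Kraus operators. Therefore
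$$\sqrt{u_l}\le\sum_{j<l}\sqrt{s(A_l\,C_{l,j}\,B_j\operatorname{Ad}_{Q_j})}\le\mathbb E_x\sqrt{a_lf_l}+5m\varepsilon^6,\tag{4}$$
where the second inequality is Lem. 3(ii) with $\theta=\varepsilon^{12}$.

*Step 5: Early jumps are exposed to later ones.* Fix a block $x$ and put $y_l:=1-\sum_{i\le l}f_i(x)$. Since $f_l(x)\le|\Lambda_l^\flat B_{l-1}|_x$, iterating (2) from $B_0=\iota$ gives
$$0\le|B_j|_x\le y_j.$$
For $j\ge1$, iterating (2) from $M_{j,j}=\mathrm{id}$ gives
$$a_j(x)+\sum_{l>j}|C_{l,j}|_x\le|M_{m,j}|_x+\sum_{l>j}|C_{l,j}|_x\le\nu.$$
Combining the two,
$$y_j-y_m=\sum_{l>j}f_l(x)\le|B_j|_x\sum_{l>j}|C_{l,j}|_x\le y_j\big(\nu-a_j(x)\big).$$
Thus Lem. 4 applies in every block, and Jensen's inequality yields
$$\sum_l\Big(\mathbb E_x\big[\sqrt{a_lf_l}\,\mathbf 1_{f_l\le\varepsilon}\big]\Big)^2\le p_\nu+\varepsilon.$$

By (3), $\mathbb E_xf_l\le\varepsilon^3$. So $f_l>\varepsilon$ on a fraction at most $\varepsilon^2$ of the blocks. By Cauchy–Schwarz,
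$$\sum_l\Big(\mathbb E_x\big[\sqrt{a_lf_l}\,\mathbf 1_{f_l>\varepsilon}\big]\Big)^2\le\varepsilon^2\sum_l\mathbb E_xf_l\le\varepsilon^2.$$
The triangle inequality in $\ell^2$, applied to (4), now gives
$$\Big(\sum_lu_l\Big)^{1/2}\le\sqrt{p_\nu+\varepsilon}+\varepsilon+5m^{3/2}\varepsilon^6=\sqrt{p_\nu+\varepsilon}+O(\varepsilon).$$
Hence $\sum_lu_l\le p_\nu+O(\varepsilon)$, as required. ∎

**Theorem 2.** *For every $n$ there is a mixture $\Phi$ of unitary maps on $\mathbb C^n$ with the following property. Let $n\le N\le2n$, and regard $\mathbb C^n$ as a subspace of $\mathbb C^N$. Then every $\Lambda\in\mathsf{MCPTP}(N)$, restricted to inputs on $\mathbb C^n$, satisfies*
$$\operatorname{dist}(\Phi,\Lambda)\ge\Big(2-\frac Nn\Big)\Big(1-\frac1e\Big)-O(n^{-c}).$$
*In particular,*
$$\max_{\Phi\in\mathsf{CPTP}(n)}\operatorname{dist}\big(\Phi,\mathsf{MCPTP}(n)\big)=1-\frac1e-O(n^{-c}).$$

*Proof.* Take $|\Omega|=1$, $d=n$ and $k:=\lfloor n^{1/3}\rfloor$. Let $\Phi:=\Phi_U$ for the unitaries of Lem. 2(a); they do not depend on $N$. Put
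$$\varepsilon:=\kappa k^{-1/310}=O(n^{-1/1000}).$$
We may assume $\varepsilon\le\frac12$, since otherwise the claim is trivial.

For an evolution, $\Lambda_m\cdots\Lambda_1=\Lambda(1,0)$. Moreover, $J(\Lambda(1,0)\iota)$ is the output state for a maximally entangled input on $\mathbb C^n\otimes\mathbb C^n$. So Prop. 2 supplies a test with the stated advantage. The upper bound for $N=n$ is Prop. 1. ∎

*Remark 1.* The bound is also sharp at $N=2n$, by the second construction in the introduction. If $\Phi$ has Kraus operators $K_a$, the Lindblad terms $K_a\otimes|1\rangle\langle0|$ drive $\rho\otimes|0\rangle\langle0|$ to $\Phi(\rho)\otimes|1\rangle\langle1|$. A unitary then resets the flag. We do not claim sharpness for $n<N<2n$.

## 4. Application to Thermal Operations

**Every Dimension Beyond the Qubit.** The qualitative question of [1] is settled by a short argument with Kraus subspaces, a tool also used in [5].

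**Proposition 3.** *If a unitary $U$ on $\mathbb C^n$ has at least three distinct eigenvalues, then $\Phi:=\frac12(\mathrm{id}+\operatorname{Ad}_U)$ is not in $\mathsf{MCPTP}(n)$. Consequently $\inf_T\operatorname{gap}(H_0,T)>0$ for every $H_0$ on $n\ge3$ levels.*

*Proof.* Take $|\Omega|=1$ and $d=N=n$. Since $\Phi$ is not unitary, we can choose $\lambda_0$ with
$$\max\{\lambda(\Phi),\,1-1/n\}<\lambda_0<1.$$
Suppose $\Phi$ is a limit of endpoints of evolutions. Each evolution ending close enough to $\Phi$ has a time $t$ with $\lambda(\Lambda(1,t))=\lambda_0$, by continuity. Compactness then gives quantum maps $A,B$ with $\Phi=AB$ and $\lambda(A)=\lambda_0$.

The map $A$ has a Kraus operator $K_0$ with $\tau(K_0^\dagger K_0)=\lambda_0>1-1/n$. Being a contraction, $K_0$ is invertible. Let $\mathcal K_A$ and $\mathcal K_B$ be the spans of the Kraus operators of $A$ and $B$. Then $\mathcal K_A\mathcal K_B\subseteq\operatorname{span}\{\mathbb 1,U\}$.

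If $\dim\mathcal K_B=1$, then $B$ is unitary and $\lambda(\Phi)=\lambda_0$, which is excluded. Hence $K_0\mathcal K_B=\operatorname{span}\{\mathbb 1,U\}$. For every $K\in\mathcal K_A$, both $KK_0^{-1}$ and $KK_0^{-1}U$ therefore lie in this span. Since $\mathbb 1,U,U^2$ are linearly independent, $KK_0^{-1}$ is a scalar. So $A$ is unitary and $\lambda(A)=1$, a contradiction.

For the last claim, choose $U$ diagonal in an eigenbasis of $H_0$. Then $\Phi$ is thermal for every $T$ and has positive distance from the closed set $\mathsf{MCPTP}(n)$. ∎

**Low Temperatures.** Write $H_0=\sum_EEP_E$, and let $\Delta$ be the smallest distance between distinct eigenvalues. If $H_0$ is scalar, put $\Delta:=\infty$.

**Theorem 3.** *For every Hamiltonian $H_0$ on $\mathbb C^n$ there is a uniform mixture $\Phi$ of unitary maps whose unitaries commute with $H_0$, such that for all $T\in(0,\infty)$*
$$\operatorname{dist}\big(\Phi,\mathsf{MGibbs}(H_0,T)\big)\ge1-\frac1e-O(n^{-c})-8n\,e^{-\Delta/(2T)}.$$

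*Proof.* We first select a set $\Omega$ of eigenvalues with a common multiplicity $d$, and take $N=d$. Put $D:=n^{1/2000}$.

- If some eigenvalue has multiplicity $d\ge D$, let $\Omega$ consist of this eigenvalue. Use Lem. 2(a) with $k=\lfloor d^{1/3}\rfloor$.
- Otherwise some multiplicity $d<D$ occurs at least $n/D^2$ times. Let $\Omega$ consist of these eigenvalues. Use Lem. 2(b) with $k=\lfloor(n/D^2)^{1/4}\rfloor$.

In both cases $\varepsilon:=\kappa k^{-1/310}=O(n^{-c})$ and $\varepsilon^{-3}\le\sqrt n$. We may assume $\varepsilon\le\frac12$. Extend the $U_i$ by the identity on the remaining eigenspaces, and let $\Phi$ be their uniform mixture.

For a matrix $K$, put $K^\circ:=\sum_{E\in\Omega}P_EKP_E\in\mathcal A$. For a quantum map $\Lambda=\sum_a\operatorname{Ad}_{K_a}$, the map $\Lambda^\circ:=\sum_a\operatorname{Ad}_{K_a^\circ}$ is an operation. It depends linearly on $\Lambda$, and $\mathrm{id}^\circ=\mathrm{id}$.

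Let $|\omega\rangle$ be maximally entangled between the sum of the selected eigenspaces and a reference. The map $X\mapsto(X\otimes\mathbb 1)|\omega\rangle$ is an isometry on $\mathcal A$. The component of $(K\otimes\mathbb 1)|\omega\rangle$ in its range is $(K^\circ\otimes\mathbb 1)|\omega\rangle$. So any projector $\Pi$ on $\mathcal A$ defines a test, which $\Lambda$ passes with probability $\operatorname{tr}(\Pi J(\Lambda^\circ))$.

Now let $\Lambda(t,s)$ be an evolution in $\mathsf{Gibbs}(H_0,T)$. Apply Prop. 2 to the family $\Lambda(t,s)^\circ$, and write $\Lambda_l:=\Lambda(t_l,t_{l-1})$. We have to compare $\Lambda_m^\circ\cdots\Lambda_1^\circ$ with $(\Lambda_m\cdots\Lambda_1)^\circ$.

Split each Kraus operator of $\Lambda_l$ as $K_a=K_a^\downarrow+K_a^\uparrow$, where $K^\uparrow:=\sum_{E'>E}P_{E'}KP_E$ raises the energy. From $\sum_{E<E'}P_E\le e^{(E'-\Delta)/T}e^{-H_0/T}$ and Gibbs preservation we get
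$$\sum_a\|K_a^\uparrow\|_2^2=\sum_{E'}\operatorname{tr}\Big(P_{E'}\,\Lambda_l\Big(\sum_{E<E'}P_E\Big)\Big)\le n\,e^{-\Delta/T}=:u^2.$$
The Stinespring isometry $V_l=\sum_aK_a\otimes|a\rangle$ is therefore within $u$ of $V_l^\downarrow:=\sum_aK_a^\downarrow\otimes|a\rangle$ in operator norm. Telescoping gives, if $mu\le1$,
$$\|V_m\cdots V_1-V_m^\downarrow\cdots V_1^\downarrow\|\le(1+u)^m-1\le2mu.$$

The map $K\mapsto K^\circ$ is multiplicative on the block-triangular matrices $K^\downarrow$, and $(K^\downarrow)^\circ=K^\circ$. So applying it to the components of $V_m^\downarrow\cdots V_1^\downarrow$ gives Kraus operators of $\Lambda_m^\circ\cdots\Lambda_1^\circ$.

For $W=\sum_aW_a\otimes|a\rangle$, the expression $\big(\sum_a\langle W_a^\circ,\Pi W_a^\circ\rangle\big)^{1/2}$ is a seminorm bounded by $\|W\|$. It follows that
$$\operatorname{tr}\big(\Pi J(\Lambda(1,0)^\circ)\big)\le\operatorname{tr}\big(\Pi J(\Lambda_m^\circ\cdots\Lambda_1^\circ)\big)+4mu\le\frac1e+O(\varepsilon)+4mu.$$
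This is trivially true if $mu>1$ as well. Finally, $4mu\le8n\,e^{-\Delta/(2T)}$, while $\Phi$ passes the test with probability at least $1-3\varepsilon$. ∎

**All Temperatures and State Conversion.** We say that $H_0$ has *non-degenerate Bohr spectrum* if its eigenvalues $E_1,\dots,E_n$ are distinct and so are the differences $E_x-E_y$ with $x\ne y$. This holds for generic Hamiltonians. In an eigenbasis, put $|+\rangle:=n^{-1/2}\sum_x|x\rangle$ and $\rho_+:=|+\rangle\langle+|$.

**Theorem 4.** *Let $H_0$ have non-degenerate Bohr spectrum. There is a uniform mixture $\Phi$ of diagonal unitary maps such that, for all $T\in(0,\infty]$ and all $\Lambda\in\mathsf{MEnTO}(H_0,T)$,*
$$\tfrac12\big\|\Phi(\rho_+)-\Lambda(\rho_+)\big\|_1\ge1-\frac1e-O(n^{-c}).$$

*Proof.* Let $\Omega$ be the whole spectrum and $d=N=1$. Use Lem. 2(b) with $k=\lfloor n^{1/4}\rfloor$, put $\Phi:=\Phi_U$, and let $\varepsilon:=2k^{-1/310}$, which we may assume is at most $\frac12$. The unitary $X\mapsto X|+\rangle$ identifies $\mathcal A$ with $\mathbb C^n$. It turns $J(A)$ into $A(\rho_+)$, and $F$ into a matrix with constant diagonal $k/n$.

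A map $\Lambda$ commuting with $\operatorname{ad}_{H_0}$ preserves its eigenspaces. So $\Lambda$ keeps diagonal matrices diagonal, and it multiplies each $|x\rangle\langle y|$ with $x\ne y$ by the scalar $\langle x|\Lambda(|x\rangle\langle y|)|y\rangle$. The operation $\Lambda^\circ$ from the previous proof does the same, with the same scalars.

Given an evolution in $\mathsf{EnTO}$, apply Prop. 2 to $\Lambda(t,s)^\circ$. The matrices $\Lambda(1,0)(\rho_+)$ and $\Lambda_m^\circ\cdots\Lambda_1^\circ(\rho_+)$ differ only on the diagonal. Since $\Pi\le2F$, the diagonal entries of $\Pi$ are at most $2k/n$. Hence
$$\operatorname{tr}\big(\Pi\,\Lambda(1,0)(\rho_+)\big)\le\frac1e+O(\varepsilon)+\frac{2k}n,$$
whereas $\operatorname{tr}(\Pi\,\Phi(\rho_+))\ge1-3\varepsilon$. ∎

**Corollary 1.** *For every Hamiltonian $H_0$ on $n\ge2$ levels and every $T\in(0,\infty]$,*
$$\frac12-O(n^{-c})\le\operatorname{gap}(H_0,T)\le1-\frac1e.$$
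*If $T$ is finite with $T\le\Delta/(4\ln n)$, or if $H_0$ has non-degenerate Bohr spectrum, then*
$$\operatorname{gap}(H_0,T)=1-\frac1e-O(n^{-c}).$$

*Proof.* Combine Prop. 1 with Thms. 1, 3 and 4, using Thm. 1 in an eigenbasis of $H_0$. ∎

## 5. Conclusions

The zero-temperature equivalence between thermal operations and their Markovian counterparts found in [1] does not extend to any system with three or more levels. In large dimension the low-temperature gap approaches the largest value that convexity permits, whatever the Hamiltonian. The extremal operations are simple: they are mixtures of energy-conserving unitaries and exchange no heat with the bath.

The constant $1-1/e$ is also the limiting worst-case error of Markovian dynamics for general quantum maps. In this sense the Poisson approximation of Wolf and Cirac is asymptotically optimal among all time-dependent Lindblad evolutions on the same state space.

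## 6. Outlook

Three questions remain open.

- For resonant Hamiltonians at arbitrary temperature, Cor. 1 places the gap only between $1/2$ and $1-1/e$ asymptotically. The upper value would follow if suitable dephasing maps were at distance $1-1/e-o(1)$ from all of $\mathsf{MCPTP}(n)$.
- The optimal error with $N$ levels, $n<N<2n$, is not determined by Thm. 2.
- We have not optimised the rate $n^{-c}$. Its true order, and the exact gap for a qutrit, are unknown to us.

## Appendix A: Proof of Lemma 2

Only the corner $P\mathcal AP$ matters, so let $N=d$. Choose all blocks $U_{i,x}$ independently from Haar measure on $\mathsf U(d)$, and write $\mathbf E$ for the expectation.

**(a)** We use two published estimates. First, independent centred random $D\times D$ matrices $S_i$ satisfy
$$\Big(\mathbf E\Big\|\sum_iS_i\Big\|^2\Big)^{1/2}\le C_0\log(2D)\Big(\sum_i\mathbf E\|S_i\|^2\Big)^{1/2}\tag{5}$$
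with an absolute constant $C_0$ [19, Thm. I]. Second, let $f$ be $L$-Lipschitz on $\mathsf U(d)^k$ for the $\ell^2$-sum of the Hilbert–Schmidt metrics. Then, by [20, Cor. 17],
$$\Pr(f\ge\mathbf Ef+t)\le e^{-dt^2/(12L^2)}.\tag{6}$$

For $\xi\in\mathbb C^{k\times k}$, define an operator on the Hilbert space $\mathcal A$ by
$$T_\xi(X):=\sum_{i,j}\xi_{ij}\big(U_i^\dagger XU_j-\delta_{ij}\tau(X)\mathbb 1\big).$$
By duality, (1) holds if $\|T_\xi\|\le\kappa$ whenever $\|\xi\|_2=1$. Fix such a $\xi$.

The terms with $i=j$ are independent and centred, with norms at most $|\xi_{ii}|$. By (5), their sum has expected norm $O(\log(2d))$.

The sum of the terms with $i\ne j$ is four times the average, over all subsets $I\subseteq\{1,\dots,k\}$, of the operators
$$X\mapsto\sum_{i\in I}U_i^\dagger XY_i,\qquad Y_i:=\sum_{j\notin I}\xi_{ij}U_j.$$
Conditionally on $(U_j)_{j\notin I}$, the summands are independent and centred, with norms $\|Y_i\|$. Apply (5) to this sum and then to each $Y_i$. Altogether, $\mathbf E\|T_\xi\|=O(\log^2(2d))$.

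As a function of the unitaries, $\|T_\xi\|$ is $2\sqrt k$-Lipschitz. By (6) and $d\ge k^3$, it exceeds its mean by $20$ with probability at most $e^{-8k^2}$. The unit sphere of $\mathbb C^{k\times k}$ has a $\frac12$-net with at most $25^{k^2}$ points. Hence some outcome satisfies $\|T_\xi\|=O(\log^2(2d))$ on the whole net. Passing to the sphere costs a factor $2$.

**(b)** On the $d^2$-dimensional Hilbert space of block $x$, consider the contractions
$$T_{ij}(x):X\mapsto U_{i,x}^\dagger XU_{j,x}-\delta_{ij}\tau_x(X)\mathbb 1.$$
Equip operator-valued functions on $\Omega$ with the inner product $(T,T'):=\mathbb E_x\operatorname{Tr}\big(T(x)^\dagger T'(x)\big)$.

For $(i,j)\ne(i',j')$, the variable $\operatorname{Tr}(T_{ij}(x)^\dagger T_{i'j'}(x))$ has mean zero. If $i=j$ and $i'=j'$, this follows from independence and centring. Otherwise it follows from invariance under multiplying the unitaries by independent phases. These variables are bounded by $d^2$ and are independent over $x$, so
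$$\mathbf E\sum_{(i,j)\ne(i',j')}|(T_{ij},T_{i'j'})|^2\le\frac{k^4d^4}{|\Omega|}\le d^4.$$
Also $(T_{ij},T_{ij})\le d^2$. So for some outcome the Gram matrix of the $T_{ij}$ has norm at most $2d^2$.

Put $\Theta(x):=|Y_x^\dagger\rangle\langle X_x|$. The left side of (1) equals $\sum_{i,j}|(\Theta,T_{ij})|^2$, which is at most $2d^2(\Theta,\Theta)$. Since $(\Theta,\Theta)=\mathbb E_x[\tau_x(X^\dagger X)\tau_x(Y^\dagger Y)]$, this proves (1) with $\kappa=2d$. ∎

## Appendix B: Proof of Lemma 3

The argument is a second-moment estimate, in the spirit of the Kővári–Sós–Turán bound [17].

Suppose vectors $Y_q$ have Gram matrix $G+Z$ with $G$ Hermitian. By polar decomposition, $\sum_q|Y_q\rangle\langle Y_q|=W(G+Z)W^\dagger$ for a partial isometry $W$. Hence every $J\ge0$ satisfies
$$\sum_q\langle Y_q,JY_q\rangle\le\|G\|\operatorname{tr}J+\|Z\|_2\|J\|_2.$$

Now take $K_a,V_r,L_b\in\mathcal A$ with $K_a=PK_a$, $L_b=L_bP$ and $\sum_aK_a^\dagger K_a\le\mathbb 1$. Put
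$$\sigma_L:=\sum_bL_bL_b^\dagger,\qquad J_V:=\sum_r|V_r\rangle\langle V_r|,\qquad Y_{aib}:=K_a^\dagger U_iL_b^\dagger.$$
Then $\tau(U_i^\dagger K_aV_rL_b)=\langle Y_{aib},V_r\rangle$ and
$$\langle Y_{aib},Y_{a'jb'}\rangle=\tau\big(U_i^\dagger(K_aK_{a'}^\dagger)U_j(L_{b'}^\dagger L_b)\big).$$
Let $G$ have the entries $\delta_{ij}\,\mathbb E_x[\tau_x(K_aK_{a'}^\dagger)\,\tau_x(L_{b'}^\dagger L_b)]$, and let $Z$ be the remainder. Summing (1) over $a,a',b,b'$ gives
$$\|Z\|_2^2\le\kappa^2\,\mathbb E_x\Big[\tau_x\Big(\big(\textstyle\sum_aK_a^\dagger K_a\big)^2\Big)\tau_x(\sigma_L^2)\Big]\le2\kappa^2\max_x\tau_x(\sigma_L^2).$$
Therefore
$$\sum_{i,a,r,b}|\tau(U_i^\dagger K_aV_rL_b)|^2\le\|G\|\operatorname{tr}J_V+\kappa\sqrt{2\max_x\tau_x(\sigma_L^2)}\;\|J_V\|_2.\tag{7}$$

**(i)** Let $K_a$ and $V_r$ be Kraus operators of $\iota A$ and $C$, and let the family $L_b$ consist of $P$ alone. Then $\|G\|=\lambda(\iota A)\le\lambda(A)$, $\ \sigma_L=P$ and $\|J_V\|_2\le\sqrt{2\eta}$. So (7) is the claim. Here (1) was used only with $Y=P$.

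**(ii)** Let $K_a,V_r,L_b$ be Kraus operators of $A,C,B$. The matrix $\sigma:=\sigma_L$ may have a large norm because $B$ need not be unital. We therefore rescale before applying (7). Put
$$\alpha(x):=\lambda_x(A)\le1,\qquad\beta(x):=|B|_x=\tau_x(\sigma)\le1,\qquad\gamma(x):=|C|_x\le2,$$
and
$$\delta:=\sqrt{2\eta}\le\theta,\qquad\zeta:=(\mathbb 1+\delta\sigma)^{1/2},\qquad g:=\Big(\frac{\gamma+2\theta}{\alpha\beta+\theta}\Big)^{1/4}.$$
We regard $g$ as a central element of $\mathcal A$. It satisfies $g^4\le4/\theta$ and $g^{-4}\le1/\theta$. Replace $L_b$ by $\tilde L_b:=g\zeta^{-1}L_b$ and $V_r$ by $\tilde V_r:=g^{-1}V_r\zeta$. The left side of (7) is still $s(ACB)$.

With $h:=\sqrt{(\alpha\beta+\theta)(\gamma+2\theta)}$, the four quantities on the right of (7) are bounded as follows.

- We have $\sigma_{\tilde L}=g^2\sigma(\mathbb 1+\delta\sigma)^{-1}$, so $\tau_x(\sigma_{\tilde L})\le g^2\beta$. Since $G$ is an average of tensor products of Gram matrices, $\|G\|\le\mathbb E_x[\alpha g^2\beta]\le\mathbb E_xh$.
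- Since $\sum_rV_r^\dagger V_r\le\mathbb 1$, we have $\operatorname{tr}J_{\tilde V}\le\mathbb E_x[g^{-2}(\gamma+\delta)]\le\mathbb E_xh$.
- Since $\sigma_{\tilde L}\le g^2/\delta$, we have $\tau_x(\sigma_{\tilde L}^2)\le g^4/\delta\le4/(\theta\delta)$.
- The Gram matrix of the $V_r\zeta$ is that of the $V_r$ plus the positive matrix $\big(\delta\,\tau(V_r^\dagger V_{r'}\sigma)\big)_{r,r'}$, whose trace is at most $\delta$. Its Hilbert–Schmidt norm is thus at most $2\delta$. Multiplication by $g^{-1}$ has squared norm at most $\theta^{-1/2}$, so $\|J_{\tilde V}\|_2\le2\delta/\sqrt\theta$.

Inserting these bounds into (7) gives
$$s(ACB)\le(\mathbb E_xh)^2+\frac{4\sqrt2\,\kappa\sqrt\delta}\theta\le(\mathbb E_xh)^2+\frac{7\kappa\eta^{1/4}}\theta.$$
Since $h^2\le\alpha\beta\gamma+6\theta$, taking square roots proves (ii). If $A=\iota$, its only Kraus operator is $P$, and (1) was used only with $X=P$. ∎

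## References

[1] vom Ende, F., Malvetti, E., Dirr, G., and Schulte-Herbrüggen, T., *Exploring the Limits of Controlled Markovian Quantum Dynamics with Thermal Resources*, arXiv:2303.01891.

[2] Wolf, M. and Cirac, J., *Commun. Math. Phys.* **279** (2008), 147.

[3] Wolf, M., Eisert, J., Cubitt, T., and Cirac, J., *Phys. Rev. Lett.* **101** (2008), 150402.

[4] Caro, M. and Graswald, B., *Necessary Criteria for Markovian Divisibility of Linear Maps*, arXiv:2009.06666.

[5] vom Ende, F., *A Sufficient Criterion for Divisibility of Quantum Channels*, arXiv:2407.17103.

[6] Seif, A., Malekakhlagh, M., Majumder, S., and Govia, L., *Single Snapshot Non-Markovianity of Pauli Channels*, arXiv:2602.13145.

[7] Bäcker, C., Maryshchak, N., and Strunz, W., *How Rare Are Markovian Quantum Dynamics?*, arXiv:2606.24511.

[8] Lostaglio, M. and Korzekwa, K., *Phys. Rev. A* **106** (2022), 012426.

[9] Spaventa, G., Huelga, S., and Plenio, M., *Phys. Rev. A* **105** (2022), 012420.

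[10] Luo, Y., Czartowski, J., Hubmann, F., Milz, S., and Binder, F., *The Trinity of Markovian Quantum Thermodynamics*, arXiv:2607.15376.

[11] Narasimhachar, V. and Gour, G., *Nat. Commun.* **6** (2015), 7689.

[12] Cunden, F., Czartowski, J., Gramegna, G., and Ligabò, M., *Limits of Stochastic Semigroups and Block-Triangular Majorisation*, arXiv:2609.04057.

[13] Horn, R., *Trans. Amer. Math. Soc.* **136** (1969), 269.

[14] Korzekwa, K. and Lostaglio, M., *Phys. Rev. X* **11** (2021), 021019.

[15] Hastings, M., *Phys. Rev. A* **76** (2007), 032315.

[16] Pisier, G., *J. Eur. Math. Soc.* **16** (2014), 1183.

[17] Kővári, T., Sós, V., and Turán, P., *Colloq. Math.* **3** (1954), 50.

[18] Erdős, P. and Turán, P., *J. London Math. Soc.* **16** (1941), 212.

[19] Tropp, J., *The Expected Norm of a Sum of Independent Random Matrices: An Elementary Approach*, in: *High Dimensional Probability VII*, Birkhäuser, 2016.

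[20] Meckes, E. and Meckes, M., *Electron. Commun. Probab.* **18** (2013), no. 78.
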